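# Exact Lipschitz Bounds for Randomized Smoothing in Every Layer of a 1-Lipschitz Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz continuity and Gaussian noise can each certify a classifier. Delattre et al. (2024) showed that combining them lowers the Lipschitz bound by up to 21%, and their bound is exact when noise is added once. How much more can be gained when every layer is noisy? We study networks of any width whose hidden layers are 1-Lipschitz and have ranges of prescribed diameter, as sparsemax layers do. We consider two architectures: the input enters only the first layer, or it enters every layer with the same gain and noise level. In both, the worst network is a clipped random walk on the real line. This characterizes the optimal margin-based certificate.

In the first architecture, with a Lipschitz read-out, the exact Lipschitz bound is proportional to a survival probability. At the same total noise variance, and with hidden layers no narrower than the read-out, the 21% can be raised to almost 42% and no further. In the second, with hidden diameter $D$ and noise level $\sigma$, the bound stays finite as the depth grows. For a hardmax read-out we compute it exactly at every depth, and its limit is $(D+O(\sigma))/(4\sigma^2)$. The same theorem gives the exact worst-case total variation between two runs of noisy projected gradient descent on smooth convex losses.

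## 1 Introduction

A small perturbation of its input can change the decision of a neural network. A certified radius excludes this within a ball. One can obtain such a radius by dividing the prediction margin by a Lipschitz constant (Tsuzuku et al., 2018), or by averaging the classifier over Gaussian noise, which is known as randomized smoothing (RS) (Lecuyer et al., 2019; Cohen et al., 2019).

Delattre et al. (2024) found that the two mechanisms interact. If a score $h$ is $L$-Lipschitz with values in $[0,r]$, its smoothing $\tilde h$ at noise level $\sigma$ satisfies

$$
L(\tilde h)\le L\operatorname{erf}\Big(\frac{r}{2^{3/2}L\sigma}\Big)\le\min\Big\{L,\frac{r}{\sigma\sqrt{2\pi}}\Big\}. \tag{1}
$$

The ratio of the middle term to the right one is smallest at $\sigma^*=r/(L\sqrt{2\pi})$, where it is about $0.79$. They call this a cross-effect. To exploit it, they end the network with a generalized sparsemax, a 1-Lipschitz map onto a simplex of mass $r$.

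The first inequality in (1) is attained, so it cannot be improved for a single noisy layer. However, the block formed by noise, a Lipschitz map and a simplex map can be stacked. In this work, we determine how far stacking improves (1). Our contributions are as follows.

- We compare any stack of 1-Lipschitz blocks with a scalar network, under a monotonicity condition on the input gains. The comparison controls both the smoothed score and its Monte Carlo variance, and gives the optimal margin-based certificate (Section 3.1).
- For feed-forward networks with a Lipschitz read-out, we find the exact analogue of (1) at every depth. At fixed total variance, and without hidden layers narrower than the read-out, depth at most doubles the reduction of $L$ (Section 3.2).
- For networks that receive the input at every layer, with equal gains, noise levels and finite diameters, we obtain a bound uniform in the depth. It is exact at every depth for a hardmax read-out, and in the limit of large depth for a read-out no wider than the hidden layers (Section 3.3).

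## 2 Background & Related Work

### 2.1 Notation

All norms are Euclidean, $L(\cdot)$ is the Lipschitz constant, and $\Phi$ is the standard normal distribution function. The letters $\xi,\xi_j$ denote independent standard Gaussian vectors, and $\zeta,\zeta_j$ their scalar counterparts. We write $\Pi_K$ for the projection onto a closed convex set $K$. The generalized sparsemax is the projection onto $\Delta_r^{c-1}=\{q\in\mathbb R^c:q\ge0,\ \sum_i q_i=r\}$, a set of diameter $\sqrt2\,r$.

A **network** of depth $k$ starts from a fixed state $X_0$ and, on input $x\in\mathbb R^d$, computes

$$
X_j=g_j\big(f_j(X_{j-1},x)+\sigma_j\xi_j\big)\quad(1\le j<k),\qquad H(x)=h\big(f_k(X_{k-1},x)+\sigma_k\xi_k\big).
$$

Its **smoothed score** is $p(x)=\mathbb E H(x)$. The widths are arbitrary, $\sigma_j>0$, and we assume the following.

- $\|f_j(z,x)-f_j(z',x')\|\le\|z-z'\|+\beta_j\|x-x'\|$, where $\beta_j\ge0$ is the input gain.
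- $g_j$ is 1-Lipschitz, and its range has diameter at most $D_j\in(0,\infty]$.
- The read-out $h$ takes values in $[0,r]$ and is $L$-Lipschitz, with $L\in(0,\infty]$. The case $L=\infty$ allows any measurable $h$, such as a coordinate of hardmax.

The network is **feed-forward** if $\beta_1=1$ and the other gains vanish. It is **recurrent** if $\beta_j=1$, $\sigma_j=\sigma$ and $D_j=D$ for all $j$; the layers need not share weights. The setting of (1) is $k=1$.

We state the bounds for one score. For an $L$-Lipschitz read-out with values in $\Delta_r^{c-1}$, the vector versions follow by replacing $r$ with $\sqrt2\,r$. Indeed, the inner product with a unit vector ranges over an interval of at most that length, and an edge of the simplex gives equality.

### 2.2 Lipschitz Continuity and Randomized Smoothing

The standard RS certificate rests on the following fact.

**Proposition 1** (Cohen et al., 2019; Salman et al., 2019). *Let $u:\mathbb R^m\to[0,1]$ be measurable, and neither almost everywhere $0$ nor almost everywhere $1$. Then $z\mapsto\sigma\Phi^{-1}(\mathbb E u(z+\sigma\xi))$ is 1-Lipschitz.*

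Kumar et al. (2020) apply this bound to every level set of a score. Delattre et al. (2025) refine (1) by showing that a clipped ramp maximizes the gradient at a given smoothed score. For $k=1$, the bound on the mean in Theorem 1 below is the integrated form of their result.

### 2.3 Noise in Several Layers

Liu et al. (2018) use noise in every layer as an empirical defense. Lyu et al. (2024) certify multi-step defenses through the composition theorem of Gaussian differential privacy (Dong et al., 2022). For a recurrent network, composition gives $L(p)\le r\sqrt k/(\sigma\sqrt{2\pi})$.

The closest work is on privacy amplification by iteration (Feldman et al., 2018). Altschuler & Talwar (2022) discovered that a bounded domain stops the privacy loss from growing with the number of steps, and Bok et al. (2024) sharpened their bounds. At large depth, these bounds are of order $\sqrt\delta$ for inputs at a small distance $\delta$, so they give no depth-free Lipschitz constant.

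Reflection and sticky couplings do give bounds linear in $\delta$, by comparing the distance between two chains with a scalar chain (Durmus et al., 2024). The upper bound in Theorem 2 is close in spirit to these arguments and to the one-dimensional comparisons of Andrews & Clutterbuck (2013). To our knowledge, the exact comparison in Theorem 1 and the exact values in Theorem 3 are new.

Our proofs use Gaussian isoperimetry, a single-crossing argument in the tradition of Karlin & Novikoff (1963), and the duality between clipped and absorbed walks (Siegmund, 1976).

## 3 The Lipschitz-Variance-Margin Tradeoff in Depth

We first identify the worst network and then compute its Lipschitz constant in the two architectures. All proofs are in the appendix.

### 3.1 Worst Margin and Worst Variance from One Neuron

Let $\rho(y)=\Pi_{[0,r]}(r/2+Ly)$, a ramp of width $r/L$. If $L=\infty$, let $\rho(y)=r\mathbf 1_{y\ge0}$. A **scalar network** is specified by a starting point $Y_0=t$ and closed intervals $I_j$ of length $D_j$, with $I_j=\mathbb R$ if $D_j=\infty$. On input $\delta\in\mathbb R$, it computes

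$$
Y_j=\Pi_{I_j}(Y_{j-1}+\beta_j\delta+\sigma_j\zeta_j),\qquad G(\delta)=\rho(Y_{k-1}+\beta_k\delta+\sigma_k\zeta_k).
$$

We write $P(\delta)=\mathbb E G(\delta)$. The scalar network is **centered** if $t=0$ and each $I_j$ is symmetric about $0$.

Scalar networks belong to the class of Section 2.1. When $D_j<\infty$, their hidden layers can be built from affine maps and a generalized sparsemax of width two.

**Theorem 1.** *Suppose that $\beta_j/\sigma_j^2$ is nonincreasing in $j$. For every network and every $x$ with $0<p(x)<r$, there is a scalar network with the same parameters such that $P(0)=p(x)$ and*

$$
\mathbb E\chi\big(H(x')\big)\le\mathbb E\chi\big(G(\|x'-x\|)\big)
$$

*for all $x'$ and all convex, nondecreasing $\chi\in C^1([0,r])$. In particular,*

$$
p(x')\le P(\|x'-x\|)\qquad\text{and}\qquad\operatorname{Var}H(x)\le\operatorname{Var}G(0).
$$

If $p(x)\in\{0,r\}$, then $h$ is almost everywhere constant, so $p$ is constant.

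Both of our architectures satisfy the monotonicity condition, and it cannot be dropped. Take $k=2$, $\beta_1=0<\beta_2$ and $D_1=L=\infty$. A constant map $g_1$ erases the first noise, which makes the network more sensitive than any scalar network with the same score.

Now consider a classifier whose read-out takes values in $\Delta_r^{c-1}$ and has $L$-Lipschitz coordinates. Its margin is the difference between its two largest smoothed scores. For $0<M<r$, define

$$
R^*(M)=\inf\Big\{\delta\ge0:\ \text{some scalar network has }P(0)\le\tfrac{r-M}2\text{ and }P(\delta)\ge\tfrac r2\Big\}.
$$

**Corollary 1.** *Under the condition of Theorem 1, a class that leads by margin $M$ at $x$ remains the unique top class on the open ball of radius $R^*(M)$. No larger radius is valid for all classifiers with these parameters and this margin.*

The scalar networks in this definition have at most $k$ real parameters, whatever the widths. We do not claim that the minimization is convex. An explicit lower bound is $R^*(M)\ge M/(2\Lambda)$, where $\Lambda$ is any Lipschitz bound for the class. We compute such bounds next.

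### 3.2 Optimal Lipschitz Bounds for Feed-Forward Networks

Let $S_j=\sum_{i\le j}\sigma_i\zeta_i$, and write $D_k=r/L$ for the width of the read-out.

**Theorem 2.** *The largest value of $L(p)$ over feed-forward networks with $L<\infty$ is*

$$
\Lambda^{\rm ff}=L\;\mathbb P\big(|S_j|\le D_j/2\ \text{ for }j=1,\dots,k\big).
$$

*The centered scalar network attains it.*

For $k=1$, this is (1). The erf factor is thus the probability that a random walk survives one step.

For a fair comparison with (1), we fix $\sigma^2=\sum_j\sigma_j^2$. The output is then an $L\sigma$-Lipschitz function of $(\xi_1,\dots,\xi_k)$. The Gaussian Poincaré inequality gives $\operatorname{Var}H(x)\le\sigma^2L^2$, the same variance bound as in Delattre et al. (2024).

**Proposition 2.** *Let $L<\infty$, $\sum_j\sigma_j^2=\sigma^2$ and $D_j\ge r/L$ for all $j$. Set $a=r/(2L\sigma)$ and*

$$
\Theta(a)=\frac4\pi\sum_{i\ge0}\frac{(-1)^i}{2i+1}\exp\Big(-\frac{(2i+1)^2\pi^2}{8a^2}\Big).
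$$

*Then*

$$
2\operatorname{erf}(a/\sqrt2)-1\le\Theta(a)\le\Lambda^{\rm ff}/L\le\operatorname{erf}(a/\sqrt2).
$$

*The last inequality is an equality if $D_j=\infty$ for all $j<k$. If $D_j=r/L$ and $\sigma_j^2=\sigma^2/k$ for all $j$, then $\Lambda^{\rm ff}/L\to\Theta(a)$ as $k\to\infty$.*

At $\sigma=\sigma^*$, the factor $0.790$ becomes $\Theta(\sqrt{\pi/2})\approx0.580$. Under these hypotheses, no depth and no allocation of the noise gives a smaller factor. At a given margin, the gain in certified radius rises from about 26% to about 72%. Hidden noise can also shrink the margin, since the input is seen only once. The next architecture avoids this limitation.

### 3.3 Optimal Lipschitz Bounds for Recurrent Networks

When the input enters every layer, the noise-free bound is $kL$ and the composition bound is $r\sqrt k/(\sigma\sqrt{2\pi})$. If $D=\infty$ and $L<\infty$, Theorem 1 shows that the exact bound is $kL\operatorname{erf}\big(r/(2^{3/2}L\sigma\sqrt k)\big)$. The cross-effect is then still at most 21%.

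Assume from now on that $D<\infty$. Let $W_0$ be uniform on $[-r/(2L),r/(2L)]$, with $W_0=0$ if $L=\infty$. Under $\mathbb P_\mu$, let $B_i$ be an independent random walk from $0$ with $\mathcal N(\mu,\sigma^2)$ steps. Define

$$
W_i=W_0+B_i,\qquad\tau=\min\{i\ge1:|W_i|>D/2\},\qquad\tau_k=\min\{\tau,k\}.
$$

**Theorem 3.** *Every recurrent network of depth $k$ satisfies, with $\delta=\|x-x'\|$,*

$$
|p(x)-p(x')|\le\omega_k(\delta):=r\,\mathbb E_{\delta/2}\tanh\frac{\delta|B_{\tau_k}|}{2\sigma^2},\qquad L(p)\le\Lambda_k:=\frac{r}{2\sigma^2}\,\mathbb E_0|B_{\tau_k}|.
$$

*(a) If $L=\infty$, both bounds are attained for every $k$ and $\delta$. Moreover,*

$$
r\tanh\frac{\delta D}{4\sigma^2}\le\sup_k\omega_k(\delta)\le r\tanh\frac{\delta(D+2\sigma+\delta)}{4\sigma^2}. \tag{2}
$$

*(b) If $r/L\le D$, which includes $L=\infty$, the supremum of $L(p)$ over recurrent networks of all depths is*

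$$
\Lambda_\infty=\frac r{2\sigma^2}\,\mathbb E_0|B_\tau|=\frac{r}{4\sigma^2}\Big(D-\frac{r^2}{3L^2D}+\varepsilon\Big),\qquad0\le\varepsilon\le3\sigma. \tag{3}
$$

The ratio of $\Lambda_k$ to the smaller of the noise-free and composition bounds is therefore $O(k^{-1/2})$. This gain imposes no cap on the margin: for the centered scalar network, $P(\delta)$ tends to $r$ and to $0$ as $\delta\to\pm\infty$, uniformly in $k$.

If every layer, including the last, ends with a sparsemax of mass $r$, the vector version of (3) is $r^2/(3\sigma^2)+O(r/\sigma)$.

In ordinary RS, the worst classifier is a Neyman–Pearson test. In case (a), the worst network is dual to a truncated sequential probability ratio test (Wald, 1945), which reads the layers from last to first.

Theorem 3 also applies to optimization.

**Corollary 2.** *Let $K\subset\mathbb R^m$ be closed and convex, with diameter at most $D$. Run*

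$$
\theta_j=\Pi_K\big(\theta_{j-1}-\eta\nabla\ell_j(\theta_{j-1})+\sigma\xi_j\big)
$$

*from the same point on two sequences $(\ell_j)$ and $(\ell'_j)$ of convex losses on $\mathbb R^m$. Assume that their gradients are $(2/\eta)$-Lipschitz and that $\eta\|\nabla\ell_j-\nabla\ell_j'\|\le\delta$ everywhere. Over all such instances, the largest total variation distance between the two laws of $\theta_k$ is exactly $\omega_k(\delta)$, computed with $r=1$ and $L=\infty$.*

## 4 Numerical Comparison

We run no experiments. Table 1 evaluates the available bounds on $|p(x)-p(x')|$ for a recurrent network with a hardmax read-out.

**Table 1.** Bounds for $r=1$, $D=\sqrt2$, $\sigma=0.25$, $k=1000$ and $\delta=0.01$.

| Method | Bound | Value |
|---|---|---|
| Composition (Dong et al., 2022) | $2\Phi\big(\delta\sqrt k/(2\sigma)\big)-1$ | 0.47 |
| Amplification by iteration (Bok et al., 2024) | about $2\Phi\big(\sqrt{\delta D}/\sigma\big)-1$ | 0.37 |
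| Theorem 3 | right side of (2) | 0.077 |

By the left side of (2), no bound valid at all depths can be below $0.056$.

## 5 Conclusion

For feed-forward and recurrent networks with noisy 1-Lipschitz layers, the worst case is a clipped scalar walk. Under the hypotheses of Proposition 2, the cross-effect of Delattre et al. (2024) can almost double, but no more. With bounded hidden layers and input at every layer, the gain over the noise-free and composition bounds grows without limit.

Two questions remain open here: an efficient algorithm for $R^*(M)$, and a closed form for the exact recurrent bound at finite depth when $L<\infty$.

## A Proofs for the Comparison with Scalar Networks

### A.1 Proof of Theorem 1

We use the Gaussian isoperimetric inequality (Borell, 1975): if a Borel set has $\mathcal N(z,\sigma^2I)$-measure at least $\Phi(n/\sigma)$, then its closed $\epsilon$-neighborhood has measure at least $\Phi((n+\epsilon)/\sigma)$.

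The first lemma handles one layer. The second shows that its hypothesis propagates through a scalar network.

**Lemma 1.** *Let $\sigma>0$, $b\ge0$ and $\gamma=b/\sigma^2$. Let $\psi,\bar\psi:\mathbb R\to\mathbb R$ be bounded, nondecreasing and Lipschitz. Suppose that*

$$
\bar\psi'(y)=e^{-\gamma y}\kappa(y)\psi'(y)\quad\text{almost everywhere},
$$

*for a nondecreasing $\kappa:\mathbb R\to[0,\infty)$. Let $v:\mathbb R^m\to\mathbb R$ be 1-Lipschitz, $\|z-z'\|\le b$ and $\theta\in\mathbb R$. If $\mathbb E\psi(v(z+\sigma\xi))=\mathbb E\psi(\theta+\sigma\zeta)$, then*

$$
\mathbb E\bar\psi\big(v(z'+\sigma\xi)\big)\le\mathbb E\bar\psi(\theta+b+\sigma\zeta).
$$

*Proof.* Let $N=\sigma\zeta$ and

$$
Q(n)=\inf\{y:\ \mathbb P(v(z+\sigma\xi)\le y)\ge\Phi(n/\sigma)\}.
$$

Then $Q$ is nondecreasing, and $Q(N)$ has the law of $v(z+\sigma\xi)$.

The set $A=\{v\le Q(n)\}$ has $\mathcal N(z,\sigma^2I)$-measure at least $\Phi(n/\sigma)$. Its $\epsilon$-neighborhood lies in $\{v\le Q(n)+\epsilon\}$. Isoperimetry gives $Q(n+\epsilon)\le Q(n)+\epsilon$, so $Q$ is 1-Lipschitz.

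By Proposition 1, $A$ has $\mathcal N(z',\sigma^2I)$-measure at least $\Phi((n-b)/\sigma)$. Hence the analogue of $Q$ at $z'$ is at most $Q(\cdot+b)$, and

$$
\mathbb E\bar\psi\big(v(z'+\sigma\xi)\big)\le\mathbb E\bar\psi\big(Q(N+b)\big).
$$

Define the oriented integrals

$$
T(n)=\int_{Q(n)}^{\theta+n}\psi'(y)\,dy,\qquad\bar T(n)=\int_{Q(n)}^{\theta+n}\bar\psi'(y)\,dy .
$$

By hypothesis, $\mathbb ET(N)=0$. It suffices to prove that

$$
\mathbb E\bar T(N+b)=e^{-b^2/(2\sigma^2)}\,\mathbb E\big[e^{\gamma N}\bar T(N)\big]\ge0.
$$

The function $n\mapsto\theta+n-Q(n)$ is continuous and nondecreasing. We consider two cases.

**Case 1: it has no zero.** Then $T$ is continuous, has constant sign and has mean zero, so $T\equiv0$. Thus $\psi'$ vanishes almost everywhere on each interval of integration. So does $\bar\psi'$, and $\bar T\equiv0$.

**Case 2: it vanishes at $n_0$.** Put $y_0=Q(n_0)$ and $C=e^{-\gamma\theta}\kappa(y_0)$. For $n\ge n_0$ we have $Q(n)\le\theta+n$, and every $y\in[Q(n),\theta+n]$ satisfies $y\ge y_0$ and $n-y\ge-\theta$. Therefore, for almost every such $y$,

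$$
e^{\gamma n}\bar\psi'(y)=e^{\gamma(n-y)}\kappa(y)\psi'(y)\ge C\psi'(y).
$$

Integrating gives $e^{\gamma n}\bar T(n)\ge CT(n)$.

For $n\le n_0$, every $y\in[\theta+n,Q(n)]$ satisfies $y\le y_0$ and $n-y\le-\theta$. Both the pointwise inequality and the orientation of the integral are reversed, so again $e^{\gamma n}\bar T(n)\ge CT(n)$. Taking expectations concludes the proof. ∎

Fix a scalar network, $\delta\ge0$ and $\chi$ as in the theorem. Let $b_j=\beta_j\delta$ and $\gamma_j=b_j/\sigma_j^2$, so that $\gamma_j$ is nonincreasing. Starting from $\psi_k=\rho$ and $\bar\psi_k=\chi\circ\rho$, define backwards

$$
\phi_{j-1}(y)=\mathbb E\psi_j(y+\sigma_j\zeta),\qquad\bar\phi_{j-1}(y)=\mathbb E\bar\psi_j(y+b_j+\sigma_j\zeta),
$$

$$
\psi_j=\phi_j\circ\Pi_{I_j},\qquad\bar\psi_j=\bar\phi_j\circ\Pi_{I_j}\qquad(1\le j<k).
$$

Then $\phi_0(t)=P(0)$ and $\bar\phi_0(t)=\mathbb E\chi(G(\delta))$. All these functions are bounded and nondecreasing. The functions $\phi_j$ and $\bar\phi_j$ are smooth and Lipschitz, and depend only on the intervals with index greater than $j$. Also, $\phi_j'>0$.

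**Lemma 2.** *For each $1\le j\le k$ there is a nondecreasing $\kappa_j:\mathbb R\to[0,\infty)$ such that $d\bar\psi_j(y)=e^{-\gamma_jy}\kappa_j(y)\,d\psi_j(y)$.*

*Proof.* For $j=k$ and $L<\infty$, take $\kappa_k(y)=e^{\gamma_ky}\chi'(\rho(y))$. If $L=\infty$, both measures are concentrated at $0$, and we take the constant $(\chi(r)-\chi(0))/r$.

Assume the claim for some $j\ge2$, and let $\varphi$ be the $\mathcal N(0,\sigma_j^2)$ density. Since $\varphi(u-b_j)=\varphi(u)e^{\gamma_ju-b_j^2/(2\sigma_j^2)}$,

$$
e^{\gamma_jy}\frac{\bar\phi_{j-1}'(y)}{\phi_{j-1}'(y)}=e^{-b_j^2/(2\sigma_j^2)}\,\frac{\int\kappa_j(u)\varphi(u-y)\,d\psi_j(u)}{\int\varphi(u-y)\,d\psi_j(u)} .
$$

The probability measures proportional to $\varphi(u-y)\,d\psi_j(u)$ have monotone likelihood ratio, so they increase stochastically with $y$. The right side is therefore nonnegative and nondecreasing. As $\gamma_{j-1}\ge\gamma_j$, the same holds for

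$$
\kappa_{j-1}(y)=e^{\gamma_{j-1}y}\,\bar\phi'_{j-1}(y)/\phi'_{j-1}(y).
$$

Composing with $\Pi_{I_{j-1}}$ multiplies both derivatives by $\mathbf 1_{I_{j-1}}$, which proves the claim for $j-1$. ∎

*Proof of Theorem 1.* Let $\delta=\|x'-x\|$. Start the network from state $z$ after layer $j$. Let $u_j(z)$ be its expected output on input $x$, and $\bar u_j(z)$ the expectation of $\chi$ of its output on input $x'$.

For $j=k-1,\dots,0$, we construct intervals and 1-Lipschitz functions $w_j$, none of which depends on $x'$ or $\chi$, such that

$$
u_j=\phi_j\circ w_j,\qquad\bar u_j\le\bar\phi_j\circ w_j. \tag{4}
$$

The theorem follows with $t=w_0(X_0)$.

**Induction step.** Assume (4) for some $1\le j<k$. The function $v=w_j\circ g_j$ is 1-Lipschitz, and its range is an interval of length at most $D_j$. Let $I_j$ be the interval of length $D_j$ with the same midpoint, or $\mathbb R$ if $D_j=\infty$. Then

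$$
u_j\circ g_j=\psi_j\circ v,\qquad\bar u_j\circ g_j\le\bar\psi_j\circ v.
$$

The continuous function $v$ takes a value in the interior of $I_j$. Hence $\mathbb E\psi_j(v(y+\sigma_j\xi))$ lies strictly between $\inf\psi_j$ and $\sup\psi_j$, that is, in the range of $\phi_{j-1}$. We can therefore define

$$
\hat w(y)=\phi_{j-1}^{-1}\big(\mathbb E\psi_j(v(y+\sigma_j\xi))\big).
$$

Apply Lemma 1 with $\bar\psi=\psi=\psi_j$, $b=\|y-y'\|$ and $\kappa(u)=e^{bu/\sigma_j^2}$. It gives $\hat w(y')\le\hat w(y)+\|y-y'\|$. So $w_{j-1}(z)=\hat w(f_j(z,x))$ is 1-Lipschitz, and $u_{j-1}=\phi_{j-1}\circ w_{j-1}$.

Next, $\|f_j(z,x')-f_j(z,x)\|\le b_j$. By Lemma 2, we can apply Lemma 1 to the pair $(\psi_j,\bar\psi_j)$ with $\theta=w_{j-1}(z)$. This gives

$$
\bar u_{j-1}(z)\le\mathbb E\bar\psi_j\big(v(f_j(z,x')+\sigma_j\xi)\big)\le\bar\phi_{j-1}(w_{j-1}(z)).
$$

**Initial step, $L<\infty$.** Write $h=\psi_k\circ v$ with $v=(h-r/2)/L$, so that $\chi\circ h=\bar\psi_k\circ v$. Since $0<p(x)<r$, every Gaussian average of $h$ lies in $(0,r)$. The same two applications of Lemma 1 give (4) for $j=k-1$.

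**Initial step, $L=\infty$.** Here $\phi_{k-1}(y)=r\Phi(y/\sigma_k)$. By Proposition 1, the function $\hat w(y)=\phi_{k-1}^{-1}(\mathbb Eh(y+\sigma_k\xi))$ is 1-Lipschitz. Set $w_{k-1}(z)=\hat w(f_k(z,x))$, so that $u_{k-1}=\phi_{k-1}\circ w_{k-1}$. Convexity gives $\chi(h)\le\chi(0)+(\chi(r)-\chi(0))h/r$, and hence

$$
\bar u_{k-1}(z)\le\chi(0)+\big(\chi(r)-\chi(0)\big)\,\Phi\Big(\frac{w_{k-1}(z)+b_k}{\sigma_k}\Big)=\bar\phi_{k-1}(w_{k-1}(z)).
$$

This proves (4). The two special cases follow by taking $\chi(y)=y$, and $\chi(y)=y^2$ with $x'=x$. ∎

### A.2 Proof of Corollary 1

Let $F$ be the read-out, $y$ the top class at $x$, and $y'$ another class. The function $h=(r+F_{y'}-F_y)/2$ is $L$-Lipschitz with values in $[0,r]$, and its smoothed score satisfies $p(x)\le(r-M)/2$. If $p(x)=0$, then $p\equiv0$. Otherwise, Theorem 1 gives $p(x')\le P(\|x'-x\|)<r/2$ whenever $\|x'-x\|<R^*(M)$. In both cases $y$ stays strictly ahead of $y'$.

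Conversely, let $R>R^*(M)$. Some scalar network has $P(0)\le(r-M)/2$ and $P(\delta)\ge r/2$ with $0\le\delta<R$. Give it the read-out $(r-\rho,\rho,0,\dots,0)$. The lead of class 1 is the continuous function $r-2P$. It equals $M$ at some input in $[0,\delta)$ and is nonpositive at $\delta$. So the radius $R$ is not valid. ∎

## B Proofs for the Lipschitz Bounds

By Theorem 1, it suffices to prove the upper bounds for scalar networks. We use the following consequence of Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

**Lemma 3.** *Let $U$ have an even log-concave density, and let $C=-C$ be a closed convex set. Then $m\mapsto\mathbb P((m,U)\in C)$ is even and log-concave, and is therefore maximal at $m=0$.*

### B.1 Proof of Theorem 2

Put $I_k=[-D_k/2,D_k/2]$. For fixed noise, $G$ is $L$-Lipschitz in $\delta$. At any fixed $\delta$, it is almost surely differentiable, with derivative $L$ if no layer clips and $0$ otherwise. By dominated convergence,

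$$
P'(\delta)=L\;\mathbb P\big(t+\delta+S_j\in I_j\ \text{ for all }j\le k\big).
$$

Apply Lemma 3, with $m$ the vector of midpoints of the bounded intervals among the $I_j-t-\delta$. It gives $P'(\delta)\le\Lambda^{\rm ff}$, with equality for the centered network at $\delta=0$. ∎

### B.2 Proof of Proposition 2

Write $S_j=\sigma\mathcal B(t_j)$, where $\mathcal B$ is a standard Brownian motion and $t_j=\sum_{i\le j}\sigma_i^2/\sigma^2$. The event in Theorem 2 contains $\{\max_{[0,1]}|\mathcal B|\le a\}$, whose probability is $\Theta(a)$ (Feller, 1971). It is contained in $\{|\mathcal B(1)|\le a\}$, and equals this event when the hidden diameters are infinite.

Lévy's inequality $\mathbb P(\max_{[0,1]}|\mathcal B|>a)\le2\,\mathbb P(|\mathcal B(1)|>a)$ gives the leftmost bound. Finally, $\max_j|\mathcal B(j/k)|$ converges almost surely to $\max_{[0,1]}|\mathcal B|$, whose law has no atoms. This gives the limit. ∎

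### B.3 Proof of Theorem 3

**Step 1: duality.** Fix a scalar network with input $\mu$, and let $e_j=\mu+\sigma\zeta_j$. Since $\rho(y)=r\,\mathbb P(y+W_0\ge0)$,

$$
P(\mu)=r\,\mathbb P(Y_{k-1}+e_k+W_0\ge0).
$$

Set $W_i=W_{i-1}+e_{k+1-i}$, which has the law described in Section 3.3. Let $J_i=-I_{k-i}$ for $1\le i<k$, and $J_k=\{-t\}$.

For $i<k$, consider the event $\{Y_{k-i}+W_i\ge0\}$. It holds if $W_i$ is above $J_i$ and fails if $W_i$ is below $J_i$. If $W_i$ is in the interior of $J_i$, the clipping has no effect on it, and it equals $\{Y_{k-i-1}+W_{i+1}\ge0\}$. Endpoints are hit with probability zero.

Let $\nu$ be the first $i\ge1$ with $W_i\notin J_i$, so that $\nu\le k$ almost surely. Iterating gives

$$
P(\mu)=r\,\mathbb P_\mu(A),\qquad A=\{W_\nu\text{ is above }J_\nu\}.
$$

**Step 2: change of measure.** Subtract $i\delta/2$ from both $W_i$ and $J_i$, and keep the notation $J_i,\nu,A$ for the translated objects. The drifts $\delta$ and $0$ become $\pm\delta/2$.

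Let $\lambda=\delta/(2\sigma^2)$. Up to time $i$, the likelihood ratios of $\mathbb P_{\pm\delta/2}$ with respect to $\mathbb P_0$ are $Z_i^\pm=\exp(\pm\lambda B_i-i\lambda^2\sigma^2/2)$. Their difference

$$
Z_i=2e^{-i\lambda^2\sigma^2/2}\sinh(\lambda B_i)
$$

is a $\mathbb P_0$-martingale with $Z_0=0$. Optional stopping gives $\mathbb E_0Z_\nu=0$, and so

$$
P(\delta)-P(0)=r\,\mathbb E_0[Z_\nu\mathbf 1_A]\le\frac r2\,\mathbb E_0|Z_\nu|. \tag{5}
$$

**Step 3: centering.** Telescoping gives

$$
\mathbb E_0|Z_\nu|=\sum_{i=0}^{k-1}\mathbb E_0\big[q_i(B_i)\mathbf 1_{\nu>i}\big],\qquad q_i(b)=\mathbb E_0\big[\,|Z_{i+1}|-|Z_i|\ \big|\ B_i=b\big].
$$

For $b\ge0$, the martingale property shows that $q_i(b)$ is twice the conditional mean of the negative part of $Z_{i+1}$. By symmetry, for all $b$,

$$
q_i(b)=4e^{-(i+1)\lambda^2\sigma^2/2}\;\mathbb E\big[\sinh\big(\lambda(\sigma\zeta-|b|)\big)_+\big].
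$$

This function is nonnegative, even and nonincreasing in $|b|$. It is therefore a nonnegative mixture of indicators $\mathbf 1_{|b|\le u}$. By Lemma 3, each probability

$$
\mathbb P_0\big(|B_i|\le u,\ W_1\in J_1,\dots,W_i\in J_i\big)
$$

is largest when all the midpoints of $J_1,\dots,J_i$ are $0$. This one choice maximizes every term of the sum, and it turns $\nu$ into $\tau_k$. Thus $\mathbb E_0|Z_\nu|\le\mathbb E_0|Z_{\tau_k}|$.

We have $|Z_i|=(Z_i^++Z_i^-)\tanh(\lambda|B_i|)$, and $|B_{\tau_k}|$ has the same law under $\mathbb P_{\delta/2}$ and $\mathbb P_{-\delta/2}$. Hence $\frac r2\mathbb E_0|Z_{\tau_k}|=\omega_k(\delta)$. With (5) and Theorem 1, this proves the first bound of the theorem.

Since $\tau_k\le k$, dominated convergence gives $\omega_k(\delta)/\delta\to\Lambda_k$ as $\delta\to0$. Cutting the segment $[x,x']$ into $n$ equal pieces gives $|p(x)-p(x')|\le n\,\omega_k(\delta/n)$. Letting $n\to\infty$ proves $L(p)\le\Lambda_k$.

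**Step 4: attainment.** For the centered network, Step 1 gives $P(\mu)=r\,\mathbb P_\mu(W_{\tau_k}>0)$. Therefore

$$
P(\delta/2)-P(-\delta/2)=r\,\mathbb E_0\big[Z_{\tau_k}\mathbf 1_{W_{\tau_k}>0}\big],\qquad P'(0)=\frac r{\sigma^2}\,\mathbb E_0\big[B_{\tau_k}\mathbf 1_{W_{\tau_k}>0}\big].
$$

If $L=\infty$, then $W=B$, and these quantities equal $\omega_k(\delta)$ and $\Lambda_k$.

Now let $r/L\le D$. The time $\tau$ has a geometric tail, so the martingale $(B_{\tau_k})_k$ converges to $B_\tau$ in $L^2(\mathbb P_0)$. Hence $\mathbb E_0B_\tau=0$, and $\Lambda_k$ increases to $\frac r{2\sigma^2}\mathbb E_0|B_\tau|$. Since $|W_0|\le D/2<|W_\tau|$, the variables $W_\tau$ and $B_\tau$ have the same sign. So $P'(0)$ converges to the same limit. This proves the first equality in (3).

**Step 5: closed forms.** The mean excess of a Gaussian variable over a threshold decreases with the threshold. Thus a step $e\sim\mathcal N(\mu,\sigma^2)$ satisfies, for $u\ge0$,

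$$
\mathbb E[e-u\mid e>u]\le\mathbb E[e\mid e>0]\le|\mu|+\sigma .
$$

When $|W_0|\le D/2$, it follows that the mean overshoot at time $\tau$, given the side of exit, is at most $|\mu|+\sigma$.

If $L=\infty$, then $|B_{\tau_k}|\le|B_\tau|$, so $\mathbb E_{\delta/2}|B_{\tau_k}|\le(D+2\sigma+\delta)/2$. Concavity of $\tanh$ on $[0,\infty)$ gives the upper bound in (2). The lower bound follows by letting $k\to\infty$, since $|B_\tau|\ge D/2$.

For (3), put $a=D/2$ and condition on $W_0=y$. Let $o_\pm\in[0,\sigma]$ be the two mean overshoots and $\pi_\pm$ the two exit probabilities. Since $B_\tau$ has conditional mean zero,

$$
\tfrac12\,\mathbb E_0\big[\,|B_\tau|\ \big|\ W_0=y\big]=\pi_+(a-y+o_+)=\pi_-(a+y+o_-).
$$

As $\pi_++\pi_-=1$, the conditional mean of $|B_\tau|$ is the harmonic mean of $a-y+o_+$ and $a+y+o_-$. It therefore lies between

$$
a-\frac{y^2}a\qquad\text{and}\qquad a+\sigma-\frac{y^2}{a+\sigma}.
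$$

These two values differ by at most $\sigma(1+y^2/a^2)$. Averaging over $y$, with $\mathbb EW_0^2=r^2/(12L^2)\le a^2/3$, gives (3) with $0\le\varepsilon\le8\sigma/3$. ∎

### B.4 Proof of Corollary 2

We may assume $\delta>0$. A gradient step of size $\eta$ on a convex function with $(2/\eta)$-Lipschitz gradient is a 1-Lipschitz map (see Feldman et al., 2018). For $x\in\mathbb R$, let $u=\Pi_{[0,1]}(x/\delta)$ and

$$
f_j(z,x)=z-\eta\big((1-u)\nabla\ell_j(z)+u\nabla\ell'_j(z)\big).
$$

Take $g_j=\Pi_K$ and $h=\mathbf 1_E\circ\Pi_K$, where $E$ is a Borel set. This is a recurrent network, and $p(0)$ and $p(\delta)$ are the probabilities of $\{\theta_k\in E\}$ in the two runs. Theorem 3 gives the upper bound.

For equality, take $K=[-D/2,D/2]$, $\theta_0=0$, the linear losses $\pm\delta\theta/(2\eta)$ and $E=[0,\infty)$. The two runs are then the centered scalar network on inputs $\mp\delta/2$, and Step 4 applies. ∎
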